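# Optimal weight precision and exponential size bounds for cascade networks of discrete perceptrons on integer inputs

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper the cascade of multiplexed dual output perceptrons is studied with integer weights of magnitude at most $W$ and unrestricted biases. On the grid $\{-n,\dots,n\}^d$, $d\ge2$, the least $W$ that allows every classification task to be realized is shown to be $\Theta(n^{(d-1)/(d+1)})$, with constants independent of $n$ and $d$. The upper bound rests on an isolation theorem for sets of lattice points. At this precision, for fixed $d$, a cascade built by semicorrect separations needs $2^{\Omega(n^{1/(d+1)})}$ neurons for a task that takes 2 neurons with real weights. For every fixed $W$, planar tasks with $N$ samples are constructed whose smallest semicorrect cascades have $2^{\Theta(N)}$ neurons. Finally, the learning rule that exactly minimizes the error at each stage is shown to cycle forever on a grid task whenever $W\le n^{d-1}/d$.

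**Key words:** Discrete perceptron, cascade model, discrete weight space, isolation lemma, lower bound

## 1. Introduction

A discrete perceptron in digital hardware stores its weights in words of fixed length. A single perceptron may need very long words [2], but a network can compensate for short words by using more neurons. This raises two questions: how short can the words be, and how many neurons does a constructive algorithm then need?

Constructive methods such as sequential learning [3] and CARVE [4] add one neuron at a time. Genç and Güzeliş [1] proposed a cascade in which a multiplexer passes on either a neuron's output or its complement. Their algorithm chooses a *semicorrect* neuron at each stage, i.e. one that errs on only one of the two classes. They also ran it with 16-bit weights, observed size increases of at most about 20%, and noted that the resolution should be adapted to the problem. No bound on the necessary resolution, or on the increase in size, was given.

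Limited precision networks were studied in [5] in terms of the distance between the classes. The results closest to the present ones, however, come from two other fields. In discrete tomography, Katz's criterion [6] determines when a planar image is recoverable from its line sums, and the image can then be recovered pixel by pixel [7]. The case $d=2$ of the exponent found here follows from that theory. In general dimension, the finite Radon transform [8], combined with short representatives of directions modulo a prime as in [9], gives weights $O(n^{(d-1)/d})$ for real linear combinations of neurons. In algorithm design, isolation lemmas [10, 11] show that a random linear form is likely to have a unique maximizer on a given set of grid points. Their weight range is at least linear in $n$.

It is proven here that every nonempty set of grid points has an isolating form, depending on the set, with weights at most $400\,n^{(d-1)/(d+1)}$. This is optimal up to an absolute constant. It determines the precision needed for universality, both for cascades and for networks with one hidden layer. To the author's knowledge, the result is new for every $d\ge3$. A related exponent occurs in vertex counts for lattice polytopes [12, 13]. Those counts give a large normal cone, but a large cone need not contain a short integer vector in its interior.

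It is then shown that semicorrect separation, which never needs more neurons than samples when the weights are real, can be exponentially expensive in discrete weight space. These bounds hold for every rule for choosing the semicorrect neurons. They concern worst cases and do not conflict with the experiments in [1].

The model is defined in Section 2. Section 3 gives a learning algorithm of optimal precision. Section 4 contains the lower bounds for semicorrect learning, Section 5 expresses the results as word lengths, and Section 6 states what remains open.

## 2. Model

Let $X\subset\mathbb Z^d$ be a set of $N$ samples, where $d\ge2$. A *task* is a function $f:X\to\{0,1\}$. For an integer $W\ge1$, a *$W$-neuron* is a function

$$z(x)=\mathrm{stp}(w\cdot x-\theta),\qquad w\in\mathbb Z^d,\quad |w|_\infty\le W,\quad \theta\in\mathbb R,$$

where $\mathrm{stp}(t)=1$ for $t\ge0$ and $0$ otherwise. Constants are $W$-neurons, and so is the complement of a $W$-neuron on $\mathbb Z^d$. As intended in [1], the dual output of a neuron is its exact complement. The desired selector signals are therefore

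$$u_0=f,\qquad u_j=u_{j-1}\oplus z_j, \tag{1}$$

where $\oplus$ is addition modulo 2.

**Definition 1 (Cascade)** *A sequence $z_1,\dots,z_m$ of $W$-neurons is a cascade for $f$ if $u_m=0$ on $X$. It is semicorrect if, for every $j$, either $z_j\le u_{j-1}$ on $X$ or $z_j\ge u_{j-1}$ on $X$.*

**Definition 2 (Size measures)** *$s_W(f)$ is the least size of a semicorrect cascade for $f$. $\Lambda_W(f)$ is the least value of $\sum_j|c_j|$ over all real representations $f=\sum_jc_jz_j$ on $X$ by $W$-neurons. Either quantity is infinite if no such cascade or representation exists.*

At a semicorrect stage, Eq. (1) reads $u_{j-1}=z_j+u_j$ or $u_{j-1}=z_j-u_j$ over the integers. Hence $f=\sum_j\pm z_j$, and

$$s_W(f)\ge\Lambda_W(f). \tag{2}$$

A *flip* of a labeling $g$ complements it on a set $H=\{x\in X:z(x)=1\}$, where $z$ is a $W$-neuron and $g$ is constant on $H$.

**Property 1** *If $m$ flips turn $f$ into a constant, then $s_W(f)\le m+1$.*

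**Proof** The selector signal $u$ is kept equal to the current labeling or to its complement. If $u=1$ on the set $H$ to be flipped, use the neuron $z\le u$. If $u=0$ on $H$, use $1-z\ge u$. At the end $u$ is constant, and at most one more neuron makes it zero. □

With real weights, $N$ semicorrect neurons always suffice. Sort the samples by an injective linear form, and flip the prefix already visited whenever the next label differs from it.

Throughout the paper, $n\ge1$ is an integer and

$$G=\{-n,\dots,n\}^d,\qquad \gamma=\frac{d-1}{d+1}.$$

The *single outlier task* $f_0$ equals 1 at the origin and 0 elsewhere. With real weights it has a semicorrect cascade of 2 neurons: take a hyperplane meeting $X$ only at the origin, and use one of its closed half-spaces followed by the corresponding open one.

The distance from $t$ to the nearest integer is written $\|t\|$. The *density* of a $\mathbb Z^k$-periodic set is its volume within a unit cube.

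## 3. Algorithm

A vector $w$ *isolates* $v\in S$ if $v$ is the only maximizer of $w\cdot x$ on $S$. The algorithm in Table 1 first orders the samples by isolation and then corrects their labels in the reverse order. It adapts the triangular elimination used in tomography [7], and its neurons need not be semicorrect.

**Table 1.** The peeling algorithm.

| Step | Operation |
|---|---|
| 1 | For $j=1,\dots,N$, find $w_j\in\mathbb Z^d$ with $\lvert w_j\rvert_\infty\le W$ that isolates a point $v_j$ of $X\setminus\{v_1,\dots,v_{j-1}\}$. |
| 2 | Set $z_j(x)=\mathrm{stp}(w_j\cdot x-w_j\cdot v_j)$ for all $j$, and set $u=f$. |
| 3 | For $j=N,\dots,1$: if $u(v_j)=1$, append $z_j$ to the cascade and replace $u$ by $u\oplus z_j$. |

**Definition 3 (Peelable set)** *$X$ is $W$-peelable if every nonempty subset of $X$ has a point isolated by some $w\in\mathbb Z^d$ with $|w|_\infty\le W$.*

**Lemma 1** *If $X$ is $W$-peelable, every task $f$ on $X$ has a cascade of at most $N$ neurons and is a real linear combination of at most $N$ neurons. Moreover, $s_W(f)\le2^N$.*

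**Proof** Step 1 succeeds, and the set $H_j=\{x\in X:z_j(x)=1\}$ satisfies

$$v_j\in H_j\subseteq\{v_1,\dots,v_j\}.$$

The matrix $(z_j(v_i))$ is thus triangular with unit diagonal. It is invertible over every field, and Step 3 ends with $u=0$.

It is next shown, by induction on $j$, that from any labeling some sequence of flips changes the label of $v_j$ alone. Using the induction hypothesis, give every other point of $H_j$ the label of $v_j$. Flip $H_j$, and then restore the other points, again by the induction hypothesis. Every labeling can therefore be turned into a constant. A shortest sequence of flips repeats no labeling, so it has length at most $2^N-1$. Property 1 completes the proof. □

### 3.1. Convergence of the algorithm

It remains to find the weights for which Step 1 succeeds on the grid. The idea is that many real directions expose a point of a given set with a quadratic gap, and that one of these directions can be rounded to a rational one without losing the point. The first step adapts the touching paraboloids of the Alexandrov–Bakelman–Pucci method [14]. The second uses a standard second moment argument from Diophantine approximation, which is proven here so that its constant is independent of the dimension.

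**Lemma 2** *Let $k,T\ge1$ be integers and let $0<\eta\le1/2$. Outside a periodic set of density at most $14/(T\eta^k)$, every $\alpha\in\mathbb R^k$ satisfies $|\alpha-p/q|_\infty\le\eta/T$ for some $p\in\mathbb Z^k$ and some integer $1\le q\le2T$.*

**Proof** There are 2 cases.

*Case 1: $k=1$.* Dirichlet's theorem gives $1\le q\le2T$ with $\|q\alpha\|\le1/(2T)$. This suffices unless $q<1/(2\eta)$. Each such $q$ accounts for density $1/T$, so the exceptional density is at most $1/(2\eta T)$.

*Case 2: $k\ge2$.* The function $\tau(t)=\eta^{-1}\max(0,1-\|t\|/\eta)$ has mean 1. Its other Fourier coefficients are $\hat\tau(m)=\big(\sin(\pi\eta m)/(\pi\eta m)\big)^2\in[0,1]$. For uniform $\alpha\in[0,1]^k$, put

$$Y=\sum_{T<q\le2T}\ \prod_{i=1}^k\tau(q\alpha_i),\qquad \mathbb EY=T.$$

If $Y>0$, the required approximation exists. Write two indices as $ga$ and $gb$, with $a\le b$ coprime. Then

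$$\int_0^1\tau(gat)\tau(gbt)\,dt=\sum_{m\in\mathbb Z}\hat\tau(am)\hat\tau(bm)\le\sigma_b,
\qquad \sigma_b:=\sum_{m\in\mathbb Z}\hat\tau(bm)=\frac1b\sum_{j=0}^{b-1}\tau(j/b).$$

The covariance of the corresponding terms of $Y$ is at most $\sigma_b^k-1$.

If $b\eta\le1$, then $\sigma_b=1/(b\eta)$, so $\sigma_b^k\le\eta^{-k}b^{-2}$. If $b\eta>1$, the Fourier coefficients give $\sigma_b\le1+1/(3b^2\eta^2)$, and convexity gives

$$\sigma_b^k-1\le(4/3)^k(b\eta)^{-2}\le2\eta^{-k}b^{-2}.$$

For a given $b$ there are at most $2T/b$ choices of $g$ and $b$ choices of $a$, hence at most $4T$ ordered pairs. Therefore $\operatorname{Var}Y\le8T\eta^{-k}\pi^2/6<14T\eta^{-k}$. Chebyshev's inequality gives $\Pr(Y=0)\le14/(T\eta^k)$. □

**Theorem 1** *Every nonempty $S\subseteq G$ has a point isolated by an integer vector $w$ with $|w|_\infty\le\min\{n,\,400n^\gamma\}$.*

**Proof** A point $v\in S$ farthest from the origin is isolated by $w=v$, which gives the bound $n$. For the other bound, put

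$$k=d-1,\qquad R=2n,\qquad P=R^{1/(k+2)}.$$

Since $P^k=(2n)^\gamma$, it suffices to obtain $|w|_\infty\le200P^k$. If $P<4$, then $n<16P^k$ and the first bound is enough. Assume $P\ge4$, and set

$$T=\lceil96P^k\rceil,\qquad \eta=\frac2P,\qquad \delta=\frac1{48P^{k+1}},\qquad L=2R\delta=\frac P{24}.$$

Note that $\eta/T\le\delta$.

*(a) Exceptional directions.* Let $E_1$ be the exceptional set of Lemma 2. Its density is at most $(14/96)2^{-k}$. Let $E_2$ be the set of $\alpha\in\mathbb R^k$ for which some nonzero $h\in\mathbb Z^k$ satisfies

$$|h|_2^2\le L|h|_1\qquad\text{and}\qquad\|\alpha\cdot h\|\le\delta|h|_1. \tag{3}$$

Because $|h|_1\le|h|_2^2$, the set $E_2$ is empty unless $L\ge1$. By the Cauchy–Schwarz inequality, the first condition implies $|h|_1\le kL$. For $L\ge1$, the number of such vectors is at most

$$e^k\Big(\sum_{j\in\mathbb Z}e^{-|j|/L}\Big)^k\le e^k(1+2L)^k\le(3eL)^k.$$

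For each of them, the second condition holds on a set of density at most $2\delta kL$. Using $k\le1.45^k$, the density of $E_2$ is at most

$$(3eL)^k\,2\delta kL=\frac{k(3e)^k}{24^{k+2}}\le\frac{2^{-k}}{576}.$$

Both sets are periodic, so $E_1\cup E_2$ occupies volume less than 1 in $[-1,1]^k$.

*(b) Directions with a quadratic gap.* Write $x=(x_0,x')\in\mathbb Z\times\mathbb Z^k$. For $\beta\in[-\frac12,\frac12]^k$, let $v=v(\beta)$ maximize

$$x_0+\beta\cdot x'+\frac{|x'|_2^2}{2R}$$

on $S$, with ties broken by a fixed order. Put $\alpha(\beta)=\beta+v'/R\in[-1,1]^k$. Expanding the square shows that, for every $x\in S$,

$$h_0+\alpha(\beta)\cdot h\ \ge\ \frac{|h|_2^2}{2R},\qquad\text{where }(h_0,h)=v-x. \tag{4}$$

Suppose that $\alpha(\beta_1)=\alpha(\beta_2)$. Apply Eq. (4) to each of the two maximizers, with the other as $x$, and add. This gives $v'(\beta_1)=v'(\beta_2)$, and hence $\beta_1=\beta_2$.

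The map $\beta\mapsto\alpha(\beta)$ is thus injective. It is a translation on each of finitely many measurable pieces, so its image has volume 1. By (a), some $\alpha=\alpha(\beta)$ lies outside $E_1\cup E_2$. Fix this $\alpha$ and its point $v$.

*(c) Rounding.* Choose $1\le q\le2T$ and $p\in\mathbb Z^k$ with $|\alpha-p/q|_\infty\le\delta$, and put $w=(q,p)$. Then $|w|_\infty\le2T(1+\delta)\le200P^k$.

Let $x\in S\setminus\{v\}$ and $(h_0,h)=v-x$. If $h=0$, Eq. (4) gives $h_0>0$, so $w\cdot(v-x)>0$. If $h\ne0$ and $w\cdot(v-x)\le0$, then

$$\frac{|h|_2^2}{2R}\le h_0+\alpha\cdot h\le\delta|h|_1.$$

Since $h_0$ is an integer, both conditions of Eq. (3) follow. This contradicts $\alpha\notin E_2$, so $w$ isolates $v$. □

### 3.2. Optimality of the precision

The matching lower bound uses a function whose sums vanish on all admissible hyperplanes. Such functions are called ghosts in tomography [15]. Below, a *two-layer network* has one hidden layer of $W$-neurons and an output perceptron with arbitrary real weights.

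**Theorem 2** *Let $X=G$.*

*i) If $W\ge\min\{n,400n^\gamma\}$, every task has a cascade of at most $N$ neurons, a semicorrect cascade of at most $2^N$ neurons, and a two-layer network with at most $N$ hidden neurons.*

*ii) If $W\le n^\gamma/4$, no cascade realizes $f_0$, and some task is realized by no two-layer network. In particular, Theorem 1 is optimal up to an absolute constant.*

**Proof** Part i) follows from Theorem 1 and Lemma 1.

For ii), consider functions $\varphi$ on $B=\{0,\dots,n\}^d$. Require the sum of $\varphi$ to vanish on every hyperplane $w\cdot x=s$ with $w\in\mathbb Z^d$ and $0<|w|_\infty\le W$. There are fewer than $(3W)^d/2$ normals up to sign, and each takes at most $dWn+1\le2dWn$ values on $B$. The number of equations is therefore at most

$$\frac d3(3W)^{d+1}n\le\frac d3\Big(\frac34\Big)^{d+1}n^d<|B|.$$

A nonzero solution exists over any field. Extend it by zero and translate it so that $\varphi(0)\ne0$. Its support lies in $G$, and $\sum_x\varphi(x)z(x)=0$ for every $W$-neuron, including the constants.

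Over $\mathbb F_2$, this shows that $f_0$ is not a sum of $W$-neurons. Over $\mathbb R$, the function $\varphi$ takes both signs. Consider the task that equals 1 exactly where $\varphi>0$. A two-layer network for it would give a linear combination $g$ of $W$-neurons with $g\ge0$ where $\varphi>0$ and $g<0$ elsewhere. Then $\sum_x\varphi(x)g(x)>0$, which is impossible. □

## 4. Semicorrect learning in discrete weight space

By Theorem 2, the semicorrect constraint changes the necessary weight range by at most a constant factor. This section shows that it can increase the size exponentially.

### 4.1. A single outlier on the grid

Once every task is realizable, there are no ghosts. There can still be a function whose hyperplane sums are exponentially small, much as in limited angle tomography [16]. To construct one, a frequency is needed that stays away from all the curves $t\mapsto tw$ modulo 1.

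**Lemma 3** *Let $M\ge2$ be an integer with $M^{d-1}>2W$, and put $\varepsilon=1/(2M^d)$. For every $w\in\mathbb Z^d$ with $|w|_\infty\le W$ and every real $t$, some $i\in\{1,\dots,d\}$ satisfies $\|tw_i-M^{-i}\|>\varepsilon$.*

**Proof** Otherwise, $tw_i=k_i+\rho_i$ for all $i$, with $k_i\in\mathbb Z$ and $|\rho_i-M^{-i}|\le\varepsilon$. Since $\varepsilon\le\rho_d\le3\varepsilon<1$, we have $w_d\ne0$. The identity $w_d(tw_i)=w_i(tw_d)$ gives

$$I_i:=w_d\rho_i-w_i\rho_d\in\mathbb Z.$$

Now $|I_{d-1}|\le W(M^{1-d}+4\varepsilon)\le2WM^{1-d}<1$, so $I_{d-1}=0$. Since $\rho_{d-1}\ge(2M-1)\varepsilon$,

$$0<|w_d|\le\frac{W\rho_d}{\rho_{d-1}}\le\frac{3W}{2M-1}\le\frac{2W}M<M^{d-2}.$$

For $d=2$ this is already a contradiction. For $d\ge3$, let $i\le d-2$ be the least positive index such that $M^i$ does not divide $w_d$. Then $\|w_dM^{-i}\|\ge1/M$. However, $|w_dM^{-i}-I_i|\le4W\varepsilon<1/M$. □

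**Theorem 3** *Let $X=G$, and let $M\ge2$ be an integer with $M^{d-1}>2W$. Then*

$$s_W(f_0)\ \ge\ \Lambda_W(f_0)\ \ge\ \frac{2^{\lfloor n/M^d\rfloor}}{N^2}. \tag{5}$$

*At least half of all tasks $f$ on $G$ satisfy $s_W(f)\ge2^{\lfloor n/M^d\rfloor}/(2N^2)$.*

**Proof** Put $r=\lfloor n/M^d\rfloor$ and $\mathrm e(t)=\exp(2\pi\sqrt{-1}\,t)$. Let $a$ be the distribution of a sum of $r$ independent variables, each uniform on $\{-M^d,\dots,M^d\}$. It is supported in $[-n,n]$. As a convolution of symmetric unimodal sequences, it is symmetric and unimodal, so $a(0)\ge1/(2n+1)$. Define

$$\varphi(x)=\prod_{i=1}^da(x_i)\,\mathrm e(M^{-i}x_i).$$

This function is supported in $G$, and $\varphi(0)\ge1/N$. For $|w|_\infty\le W$,

$$F_w(t):=\sum_x\varphi(x)\,\mathrm e(-t\,w\cdot x)=\prod_{i=1}^dK(M^{-i}-tw_i)^r,
\qquad K(t)=\frac1{2M^d+1}\sum_{|j|\le M^d}\mathrm e(jt).$$

Summing the geometric series gives

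$$|K(t)|\le\min\Big\{1,\ \frac1{2(2M^d+1)\|t\|}\Big\}.$$

By Lemma 3, at least one of the $d$ values of $K$ has modulus below $1/2$. Hence $|F_w(t)|\le2^{-r}$ for all $t$, and for every integer $s$,

$$\Big|\sum_{w\cdot x=s}\varphi(x)\Big|=\Big|\int_0^1F_w(t)\,\mathrm e(st)\,dt\Big|\le2^{-r}.$$

The form $w\cdot x$ takes at most $N$ values on $G$, so $|\sum_x\varphi(x)z(x)|\le N2^{-r}$ for every $W$-neuron. If $f_0=\sum_jc_jz_j$, then

$$\frac1N\le\varphi(0)=\sum_x\varphi(x)f_0(x)\le N2^{-r}\sum_j|c_j|.$$

Together with Eq. (2), this proves Eq. (5).

Finally, pair each task $f$ with $f\oplus f_0$. Their difference is $\pm f_0$, so at least one of the two has $\Lambda_W\ge\Lambda_W(f_0)/2$. □

The choice $M=\lfloor(2W)^{1/(d-1)}\rfloor+1$ satisfies $M^d\le2^{d+2}W^{d/(d-1)}$ and gives

$$\log_2s_W(f_0)\ \ge\ \log_2\Lambda_W(f_0)\ \ge\ \frac{n}{2^{d+2}W^{d/(d-1)}}-2\log_2N-1. \tag{6}$$

For fixed $d$ and $W=\lceil400n^\gamma\rceil$, the right side is $\Omega(n^{1/(d+1)})$. Semicorrect cascades for $f_0$ then exist, but all of them are exponentially long, whereas Table 1 uses at most $N$ neurons with the same weights.

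For $\Lambda_W$, the range $W\ll n^{(d-1)/d}$ of this bound cannot be extended by any power of $n$. This follows from the known ingredients [8, 9].

**Property 2** *If $X=G$ and $W\ge(2n)^{(d-1)/d}$, then $\Lambda_W(f_0)\le8dn+5$.*

**Proof** Take a prime $n<p\le2n$. For a line $\ell$ through the origin of $\mathbb F_p^d$, the integer vectors reducing into $\ell$ form a lattice of determinant $p^{d-1}$. By Minkowski's theorem, this lattice contains a nonzero $w_\ell$ with $|w_\ell|_\infty\le p^{(d-1)/d}<p$. Thus $w_\ell$ generates $\ell$ modulo $p$. Counting the lines orthogonal to $x\in G$ gives

$$p^{d-1}f_0(x)=\sum_\ell\mathbf 1[\,p\text{ divides }w_\ell\cdot x\,]-\frac{p^{d-1}-1}{p-1}.$$

There are at most $2p^{d-1}$ lines. Each summand is a sum of at most $2dn+1$ hyperplane indicators, and each of these is a difference of 2 neurons. After division by $p^{d-1}$, the constant term has magnitude at most 1. The total coefficient sum is therefore at most $4(2dn+1)+1$. □

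### 4.2. Nested triangles

The next example shows that, for each fixed $W$, the bound $2^N$ of Lemma 1 is optimal up to a constant factor in the exponent.

**Theorem 4** *For every $W\ge1$ there is a constant $D=D(W)$ with the following property. For every $m\ge1$, there is a $W$-peelable set $X\subset\mathbb Z^2$ of $N=2^D(6m+4)$ samples, containing the origin, on which*

$$2^{m-D-1}\le s_W(f_0)\le2^N.$$

**Proof** Describe a point by the three coordinates $(s_1,s_2,s_3)=(x_1,x_2,-x_1-x_2)$.

*(a) Three directions.* Let $Y$ consist of the origin and rings $0,\dots,m$. Ring 0 consists of the 3 cyclic shifts of $(1,-1,0)$. Ring $j\ge1$ consists of the 6 cyclic shifts of $\pm2^{j-1}(2,-1,-1)$, which form two triangles. Put $\psi(0)=-1$, and put $\psi=(-1/2)^j$ on ring $j$.

For each $i$, the lines $s_i=\text{const}$ that meet $Y$ are of three kinds:

- The line $s_i=0$ contains the origin and one point of ring 0. Its $\psi$-sum is 0.
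- A line $s_i=\pm2^j$ with $0\le j<m$ contains one point of ring $j$ and two points of ring $j+1$. Its $\psi$-sum is 0.
- A line $s_i=\pm2^m$ contains one point, where $|\psi|=2^{-m}$.

Consequently, the sum of $\psi$ over any union of lines of one of these three families has magnitude at most $2^{1-m}$.

In addition, a point of ring $j$ has a coordinate of magnitude $2^j$. With the appropriate sign, this coordinate isolates the point among the origin and rings $0,\dots,j$. Thus every nonempty subset of $Y$ has a point isolated by some $\pm s_i$.

*(b) The other directions.* Let $w^{(1)},\dots,w^{(D)}$ be, up to sign, the primitive integer vectors with entries bounded by $W$, other than $(1,0)$, $(0,1)$, and $(1,1)$. Choose nonzero integer vectors $b_l\perp w^{(l)}$. Then $s_i(b_l)\ne0$ for all $i$ and $l$. By letting their lengths grow fast enough, we can ensure that each $s_i$ takes distinct values at the $2^D$ subset sums $b_A=\sum_{l\in A}b_l$.

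Take an integer $\lambda>2\max_{i,A}|s_i(b_A)|$, and define

$$X=\{\lambda y+b_A:\ y\in Y,\ A\subseteq\{1,\dots,D\}\},\qquad \varphi(\lambda y+b_A)=(-1)^{|A|}\psi(y).$$

These $2^D(6m+4)$ points are distinct. Given a nonempty $S\subseteq X$, choose $\pm s_i$ isolating one of the points $y$ that occur in $S$. By the choice of $\lambda$, its maximum on $S$ is attained only in the cluster of that $y$, where its values are distinct. Hence $X$ is $W$-peelable, and Lemma 1 gives the upper bound.

*(c) The lower bound.* Let $z$ be a $W$-neuron. If its normal is parallel to $w^{(l)}$, pairing the subsets $A$ that differ only in $l$ gives $\sum\varphi z=0$. Otherwise, $z$ depends on just one $s_i$, and applying (a) for each $A$ gives $|\sum\varphi z|\le2^{D+1-m}$. Since $|\sum\varphi f_0|=1$, it follows that $\Lambda_W(f_0)\ge2^{m-D-1}$. Eq. (2) completes the proof. □

### 4.3. The minimal error rule

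The preceding bounds allow any choice of semicorrect neurons. The algorithm in [1] seeks one of minimal output error at each stage. Here the minimization is taken to be exact, with arbitrary tie breaking, over the semicorrect $W$-neurons that are nonconstant on the samples. If constants were admitted, the rule applied to $f_0$ on $G$ would choose the zero neuron forever.

**Theorem 5** *Apply the minimal error rule to $f_0$ on $G$. If $dWn+1<(n+1)^d$, and in particular if $W\le n^{d-1}/d$, the selector signal returns to $f_0$ after every 2 stages and the algorithm never stops. If $W\ge(n+1)^{d-1}$, it stops with 2 neurons.*

**Proof** Let $\kappa$ be the least number of nonzero grid points on a hyperplane $w\cdot x=0$, over integer vectors with $0<|w|_\infty\le W$. By symmetry, $\kappa$ is even.

We have $\kappa=0$ exactly when some such form is injective on $\{0,\dots,n\}^d$. This is impossible if $dWn+1<(n+1)^d$. If $W\ge(n+1)^{d-1}$, the vector $(1,n+1,\dots,(n+1)^{d-1})$ gives an injective form.

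Identify a neuron with the set of grid points where it equals 1. A nonconstant neuron containing the origin contains $\{w\cdot x\ge0\}$, so it has at least $(N+1+\kappa)/2$ points. In particular, no nonconstant neuron lies below $f_0$. The first stage therefore chooses a set $H=\{w\cdot x\ge0\}$ of exactly that size, and $u_1$ is the indicator of $H\setminus\{0\}$. There are 2 cases.

*Case 1: $\kappa=0$.* Then $u_1$ is the neuron $\{w\cdot x>0\}$, and the algorithm stops at the second stage.

*Case 2: $\kappa\ge2$.* A neuron containing $H\setminus\{0\}$ contains a pair $\pm x$, and hence the origin. Its error is at least 1, with equality only for $H$. A nonconstant neuron contained in $H\setminus\{0\}$ has a complement containing the origin. It therefore has at most $(N-1-\kappa)/2$ points, and its error is at least $\kappa\ge2$. Thus $H$ is chosen again, and $u_2=f_0$. □

The convergence statement of [1, Theorem 2] therefore does not carry over to discrete weight space, even on tasks for which a semicorrect cascade exists.

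## 5. Word lengths for hardware implementation

For signed $b$-bit inputs, take $n=2^{b-1}-1$. By Theorem 2, the shortest weight words that make the cascade universal have

$$\frac{d-1}{d+1}\,b+O(1)$$

bits, where the $O(1)$ term is independent of $b$ and $d$. The bias can always be an integer of magnitude at most $dWn+1$, so it needs about the width of the accumulator. The results for the single outlier task are compared in Table 2.

**Table 2.** The task $f_0$ on $G$, for fixed $d\ge2$, fixed $\epsilon>0$, and large $n$.

| Weight bound | Result |
|---|---|
| $W\le n^\gamma/4$ | No cascade exists. |
| $400n^\gamma\le W\le n^{(d-1)/d-\epsilon}$ | $N$ neurons suffice, but every semicorrect cascade has at least $2^{n^\epsilon}$ neurons. |
| $400n^\gamma\le W\le n^{d-1}/d$ | A semicorrect cascade exists, but the minimal error rule cycles. |
| $W\ge(n+1)^{d-1}$ | The minimal error rule stops with 2 neurons. |

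For fixed $d$, the minimal error rule thus needs asymptotically $d+1$ times as many bits for this one task as the model needs for all tasks. The effect is already present at ordinary word lengths. With four 8-bit inputs and 16-bit weights, take $n=127$ and $W=2^{15}-1$. Then $dWn+1<2^{24}<128^4$, so the rule cycles, although $W=127$ suffices to realize every task.

## 6. Conclusion

The weight range needed for universality of the cascade on an integer grid was determined up to an absolute constant in every dimension $d\ge2$, and a peeling algorithm attains it with at most $N$ neurons. Semicorrect separation attains the same precision only at exponential cost. For every fixed weight bound, its worst-case size on peelable planar sets is $2^{\Theta(N)}$, so no change in the choice of semicorrect neurons can give a polynomial size guarantee.

For fixed $d$, the exponent $(d-1)/d$ is the exact transition for $\Lambda_W(f_0)$. The growth of $s_W(f_0)$ for $W$ between the orders $n^{(d-1)/d}$ and $n^{d-1}$ is not settled here.
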